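\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PB}{\textbf{PrudentBandits}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\hat\Delta}
\newcommand{\cS}{\mathcal S}

\title{A short regret analysis for generalized non-stationary bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Manegueu, Carpentier and Yu (2021), which bounds the
expected regret of their algorithm \PB{} by $C\log(T)\sqrt{KTM}+CTB^*$. With the
thresholds printed there the statement is false: two noiseless arms and one change point
force a regret of at least $T^{3/4}/2$. We correct the numerical constants in the two
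thresholds and give a short, self-contained proof of the full bound, under slightly weaker
assumptions. The proof rests on two deterministic inequalities, which hold for every arm
as long as the change point test stays silent.
\end{abstract}

\section{Introduction}

In a non-stationary multi-armed bandit, a learner pulls one of $K$ arms at each of $T$
time steps while the mean rewards evolve. Its regret is measured against an oracle that
pulls a currently best arm at every step. Such an oracle can be tracked only if the
evolution is restricted in some way.

The classical restriction is that the means are constant on each of $M$ time segments.
For this \textit{switching} problem, see \citet{garivier2011}, the rate $\sqrt{KTM}$ is
reached up to logarithms by Exp3.S \citep{auer2002} when $M$ is known, and by AdSwitch
\citep{auer2019} when it is not. \citet{mcy2021}, hereafter MCY, allow the means to move
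inside a segment as well. Each gap must keep its order of magnitude or remain small, and
the best mean may move by $B^*$ over $K$ steps. Their deterministic algorithm \PB{} evicts
bad arms, revisits them at intervals proportional to their estimated gaps, and restarts
when two estimates of a gap disagree. Their Theorem~1 asserts that its expected regret is
at most
\begin{equation}\label{eq:target}
C\log(T)\sqrt{KTM}+CTB^*.
\end{equation}

Later work has treated more general environments with other algorithms.
\citet{abbasi2023} count only switches of the best arm, \citet{suk2022} count only
significant shifts, and \citet{zhang2026} competes with switching sequences of arms against
an oblivious adversary. These methods need no knowledge of $M$, but they are randomized
and their bounds carry higher powers of $\log T$. If one only wants \textit{some} policy
with the rate \eqref{eq:target}, then Exp3.S already suffices, as we recall in
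Section~\ref{sec:discussion}. None of these results bounds the regret of \PB{}, and we
know of no analysis of it other than Appendix~D of MCY.

This paper gives a much shorter analysis. One qualification is unavoidable:
\textit{the theorem is false for the thresholds as printed}, because arms are evicted on
weaker evidence than the test needs in order to notice that they have recovered. We
therefore change the numerical constants in the eviction threshold and in the test, and
keep the estimators, the sampling schedule and the form of both rules. For the algorithm
so corrected we prove \eqref{eq:target} for all $K$, $M$, $B^*$ and $T\geq2$.

The argument of MCY distinguishes the periods before and after the optimal arms are
evicted, then small and large gaps, then over-estimated and under-estimated gaps. We use
none of these decompositions. A silent test makes all the estimates of one arm's gap
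comparable, and this yields two inequalities. One says that an arm which now looks good
has a short waiting time. The other says that an arm which now looks bad is rarely pulled.
Applying the first to one good arm and summing the second over all arms bounds the regret.
The only outside tool is Hoeffding's lemma.

Sections~\ref{sec:setting} and~\ref{sec:algorithm} give the model and the algorithm.
Section~\ref{sec:regret} states the theorem, Section~\ref{sec:switching} treats switching
bandits and states the counterexample, and Section~\ref{sec:discussion} records the
origin of the ideas we use. The theorem is proved in Appendix~\ref{app:main}. The
counterexample, which plays no part in that proof, is verified in
Appendix~\ref{app:counter}.

\section{Setting}\label{sec:setting}

Let $T\geq2$. At time $t\in[T]=\{1,\dots,T\}$ the learner pulls an arm $k_t\in[K]$ and
sees only the reward $X_{k_t,t}$.

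\begin{assumption}\label{as:noise}
The rewards $(X_{k,t})_{k\in[K],\,t\in[T]}$ are independent and take values in $[0,1]$.
\end{assumption}

\noindent\textbf{The regret.} Write $\mu_k(t)=\mathbb EX_{k,t}$,
$\mu^*(t)=\max_k\mu_k(t)$ and $\Delta_k(t)=\mu^*(t)-\mu_k(t)$. We wish to bound the
expectation of
\[
R_T=\sum_{t=1}^T\Delta_{k_t}(t).
\]

\noindent\textbf{The environment.} Unknown change points
$1=\bar\tau_1<\dots<\bar\tau_{M+1}=T+1$ cut $[T]$ into $M$ \textit{segments}
$[\bar\tau_m,\bar\tau_{m+1})$. The next two assumptions involve a number $B^*\geq0$.

\begin{assumption}\label{as:mean}
If $t,t'$ lie in one segment and $|t-t'|\leq K$, then $|\mu^*(t)-\mu^*(t')|\leq B^*$.
\end{assumption}

\begin{assumption}\label{as:gap}
If $t,t'$ lie in one segment, then $\Delta_k(t)\leq2\Delta_k(t')+2(T^{-1/2}\lor B^*)$ for
every arm $k$.
\end{assumption}

Assumptions~\ref{as:noise} and~\ref{as:mean} are those of MCY. Their Assumption~3 requires
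that either $\Delta_k(t)/\Delta_k(t')\in[2^{-1/4},2^{1/4}]$ or
$\Delta_k(t)\leq2(T^{-1/2}\lor B^*)$, and so implies ours.\footnote{The statement of their
Theorem~1 refers to their Assumption~4, which belongs to another observation model. Their
proof and the surrounding text show that Assumption~3 is meant.}

\section{Algorithm}\label{sec:algorithm}

We restate \PB{} in lighter notation. It proceeds in \textit{rounds}, in each of which
some of the arms are pulled once. Alarms divide the rounds into \textit{episodes}. Put
\[
L=\log(2KT^3),\qquad \eps(n)=\sqrt{2L/n}+B^*,\qquad H=\sqrt{TK/M}.
\]

\paragraph{Gap estimates.} A \textit{window} $I$ is a non-empty set of consecutive
completed rounds of one episode. It has $|I|$ rounds, and its \textit{duration} is the
number of time steps that they occupy. Let $T_k(I)$ be the number of pulls of arm $k$ in
$I$, and let $\cS(I)$ be the set of arms pulled in every round of $I$. Write $K_r$ for the
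set of arms pulled in round $r$, and $\tilde X_r(k)$ for the reward of $k\in K_r$ in that
round. When $T_k(I)\geq1$, set
\begin{equation}\label{eq:estimator}
\hD_k(I)=\max_{k'\in\cS(I)}\ \frac1{T_k(I)}\sum_{r\in I:\,k\in K_r}
\bigl\{\tilde X_r(k')-\tilde X_r(k)\bigr\}.
\end{equation}
This is always at most $1$, and it is non-negative if $k\in\cS(I)$.

\paragraph{Evictions and alarms.} Each arm carries a number $D_k$. It is zero until the
arm is evicted, and it then keeps the gap estimate made at eviction until the episode ends.
The waiting time $\tilde N_k$ of MCY is $D_kH$. Algorithm~\ref{alg:pb} gives the procedure
for an eviction threshold $\alpha(\cdot)$ and a test threshold $\beta(\cdot)$. We consider
two choices:
\begin{align}
\text{printed in MCY:}\qquad &\alpha(n)=\eps(n)+B^*, &\beta(n)&=2\eps(n);
\label{eq:printed}\\
\text{corrected:}\qquad &\alpha(n)=26\eps(n), &\beta(n)&=13\eps(n).
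\label{eq:corrected}
\end{align}

\begin{algorithm}[htbp]
\caption{\PB}\label{alg:pb}
Start an episode with all $D_k=0$. Repeat the following round, stopping as soon as $T$ pulls
have been made.
\begin{enumerate}
\item \textit{Pull.} Let $t$ be the first time step of the round, and $s_k$ the time of the
latest pull of $k$ (initially $0$). Pull once, in increasing order of index, each arm $k$
with $t-s_k\geq D_kH$.
\item \textit{Test.} Raise an alarm if there are an arm $k$ and windows $I,J$ of the
current episode, both containing a pull of $k$, such that
\begin{equation}\label{eq:test}
|\hD_k(I)-\hD_k(J)|\geq2\hD_k(I)+\beta\bigl(T_k(I)\land T_k(J)\bigr).
\end{equation}
In that case set all $D_k=0$; the next round starts a new episode.
\item \textit{Evict.} If there is no alarm, let $E$ be the whole episode so far. Evict each
arm $k$ with $D_k=0$ and $\hD_k(E)>\alpha(|E|)$, by setting $D_k=\hD_k(E)$.
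\end{enumerate}
\end{algorithm}

An arm that has not been evicted is pulled in every round of the episode.
Proposition~\ref{prop:silent} shows that under \eqref{eq:corrected} such an arm always
exists, so that neither $K_r$ nor $\cS(I)$ is ever empty.

\begin{remark}\label{rem:reading}
The pseudo-code and the text of MCY differ on some bookkeeping: whether the test runs over
$K_r$ or $[K]$, which is the last round that it sees, and where the new episode begins. We
follow their text and their analysis (their Appendix~D.3). The test covers all arms and
all rounds of the episode, and a new episode opens with a pull of every arm.
\end{remark}

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:noise}, \ref{as:mean} and~\ref{as:gap} hold with $M\geq1$ and
$B^*\geq0$. There is an absolute constant $C$ such that \PB{}, run with parameters $M,B^*$
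and the thresholds \eqref{eq:corrected}, satisfies
\[
\mathbb ER_T\leq C\log(T)\sqrt{KTM}+CTB^*.
\]
More generally, if it is run with any $H>0$ in place of $\sqrt{TK/M}$, then
\begin{equation}\label{eq:general}
\mathbb ER_T\leq C\bigl(MH\log T+KT/H+TB^*\bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In \eqref{eq:general}, the first term reflects the
delay in noticing that an evicted arm has become good, and the second the cost of
revisiting evicted arms. The choice $H=\sqrt{TK/(M\log T)}$ balances them and improves the
bound to order $\sqrt{KTM\log T}+TB^*$.

\section{Consequences for switching bandits}\label{sec:switching}

If the means are constant on each segment, Assumptions~\ref{as:mean} and~\ref{as:gap} hold
for every $B^*\geq0$, as does Assumption~3 of MCY. Taking $B^*=0$ in
Theorem~\ref{th:main} gives an expected regret of order $\log(T)\sqrt{KTM}$. The printed
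thresholds fail already in this model.

\begin{proposition}\label{prop:counter}
Let $K=M=2$ and let $T$ be large enough. There is a switching bandit with deterministic
rewards on which \PB{}, run with the thresholds \eqref{eq:printed} and any
$B^*\in[0,1/T]$, has $R_T\geq T^{3/4}/2$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. No pair of windows ever satisfies
\eqref{eq:test} in the example, so the choices in Remark~\ref{rem:reading} do not affect
it. The step of MCY that it contradicts is Case~2 of the proof in their Appendix~D.5. An
alarm is claimed there once an evicted arm that has become optimal has been pulled as often
as it was before its eviction. However, with $B^*=0$, an eviction after $n$ pulls certifies
an estimate of only about $\eps(n)$, whereas a test involving those $n$ pulls has a
threshold of at least $2\eps(n)$.

\section{Discussion}\label{sec:discussion}

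\paragraph{Origin of the ideas.} The model and the algorithm are due to MCY. So is the
outer frame of our proof: work on a concentration event, exclude false alarms, and compare
each arm with one that is pulled in every round. Comparison with a surviving arm is also
central in \citet{suk2022}. Looking at the last round that an arm survives is the usual
argument for successive elimination \citep[see][Section~1.3]{slivkins2019}. An eviction
margin wider than the margin of the change test appears in \citet{auer2019} and in
\citet{levy2026}, for tests on means. What we add is Proposition~\ref{prop:silent}, its use
in place of the case analysis of MCY, and the counterexample. We have not tried to minimize
the constants $13$ and $26$.

\paragraph{The rate and the algorithm.} By Assumption~\ref{as:gap}, an arm that is optimal
once in a segment has gap at most $2(T^{-1/2}\lor B^*)$ throughout it. Some sequence of arms
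with fewer than $M$ switches therefore has regret at most $2\sqrt T+2TB^*$. Suitably tuned,
Exp3.S competes with any such sequence up to $O(\sqrt{KTM\log(KT)})$ in expectation
\citep[Section~8]{auer2002}. This shows that the rate \eqref{eq:target} is attainable by a
randomized policy, but says nothing about \PB{}, and we do not use it. With $H$ tuned,
Theorem~\ref{th:main} gives the same order for the deterministic elimination scheme of MCY.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Section~\ref{app:silent} derives the two deterministic inequalities.
Section~\ref{app:event} relates the estimates to the true gaps,
Section~\ref{app:alarms} counts the alarms, and Section~\ref{app:regret} adds up the
regret. We fix $H>0$ and the thresholds \eqref{eq:corrected}, and write $\lesssim$ for an
inequality up to an absolute constant. Note that $\eps$ is decreasing, that
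$\eps(n/4)\leq2\eps(n)$, and that $\eps(n)\geq T^{-1/2}\lor B^*$ for $n\leq T$.

\subsection{What a silent test implies}\label{app:silent}

\begin{proposition}\label{prop:silent}
Consider the state of the algorithm at the end of a completed round without alarm. Let $I$
be a window of the current episode, of duration $\ell$, and let $k$ be an arm with
$n=T_k(I)\geq1$. Then
\begin{align}
D_k&\leq6\hD_k(I)+26\eps(n),\label{eq:A}\\
n\hD_k(I)&\leq91\bigl\{2n\eps(n)+\ell/H\bigr\}.\label{eq:B}
\end{align}
Moreover, some arm has not been evicted.
\end{proposition}

\begin{proof}
By induction on the rounds, some arm was unevicted when this round began, so the estimates
are well defined. Since \eqref{eq:test} fails, any two windows $U,V$ of the episode that
contain a pull of $k$ satisfy
\begin{equation}\label{eq:compare}
\hD_k(U)\leq3\hD_k(V)+13\eps\bigl(T_k(U)\land T_k(V)\bigr).
\end{equation}

\noindent\textbf{Step 1.} If $k$ is unevicted, then $D_k=0\leq\hD_k(I)$ and \eqref{eq:A}
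holds. Otherwise $D_k=\hD_k(J)>26\eps(|J|)$ for an initial window $J$ of the episode, with
$T_k(J)=|J|$. Then \eqref{eq:compare} gives $D_k\leq3\hD_k(I)+13\eps(n)+D_k/2$, which is
\eqref{eq:A}.

\medskip\noindent\textbf{Step 2.} Now let $J$ be the longest initial window at the end of
which $k$ was still unevicted, and let $j=|J|=T_k(J)$. It exists because $26\eps(1)>1$. We
have $\hD_k(J)\leq26\eps(j)$, so \eqref{eq:compare} gives
\[
\hD_k(I)\leq91\eps(n\land j).
\]
If $n\leq4j$, then $\eps(n\land j)\leq2\eps(n)$ and \eqref{eq:B} follows. If $n>4j$, then
$k$ was evicted in round $j+1$ of the episode, with $D_k>26\eps(j+1)\geq13\eps(j)$. At
least $n-j-1$ of its pulls in $I$ come after that round, and they are at least $D_kH$ time
steps apart. Hence
\[
\ell\geq(n-j-2)D_kH\geq\tfrac n4\cdot13\eps(j)H\geq n\eps(j)H,
\]
and \eqref{eq:B} follows again.

\medskip\noindent\textbf{Step 3.} Let $E$ be the episode so far, and let $k$ have the
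largest total reward over $E$ among the arms of $\cS(E)$. Then $\hD_k(E)=0$, so
$D_k\leq26\eps(|E|)$ by \eqref{eq:A}. Every evicted arm violates this inequality, so $k$ is
unevicted.
\end{proof}

\subsection{The concentration event}\label{app:event}

Given a segment, let $\delta_k$ be the minimum of $\Delta_k(\cdot)$ over it. Some arm $a$
has $\delta_a=0$. By Assumption~\ref{as:gap},
\begin{equation}\label{eq:delta}
\delta_k\leq\Delta_k(t)\leq2\delta_k+2\eps(n)
\qquad\text{for all $t$ in the segment and all $n\in[T]$.}
\end{equation}
For a window $I$ whose time steps all lie in this segment, put
$g(I)=\min_{k'\in\cS(I)}\delta_{k'}$.

\begin{proposition}\label{prop:event}
There is an event $\xi$ of probability at least $1-1/T$ on which, for every window $I$
lying in a segment and every arm $k$ with $n=T_k(I)\geq1$,
\begin{equation}\label{eq:C}
\delta_k-2g(I)-3\eps(n)\leq\hD_k(I)\leq2\delta_k-g(I)+3\eps(n).
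\end{equation}
\end{proposition}

\begin{proof}
Call $X_{k,t}-\mu_k(t)$ the noise of a pull. Fix arms $k\neq k'$. Let $Z_i$ be the noise of
$k'$ minus the noise of $k$ in the $i$th completed round that contains both, and let
$Z_i=0$ if there is no such round. The arms and times of a round are decided before it
begins. Given the past, the two noises are therefore independent and centred, and each lies
in an interval of length one. Such a variable $Y$ satisfies
$\mathbb Ee^{\lambda Y}\leq e^{\lambda^2/8}$ for all real $\lambda$ \citep{hoeffding1963}.
Thus $\mathbb E(e^{\lambda Z_i}\mid Z_1,\dots,Z_{i-1})\leq e^{\lambda^2/4}$, and Markov's
inequality with $\lambda=\pm2\sqrt{2L/n}$ gives
\[
\mathbb P\bigl(|Z_{p+1}+\dots+Z_{p+n}|>\sqrt{2Ln}\bigr)\leq2e^{-2L}.
\]
Let $\xi$ be the event that no such deviation occurs for any $k\neq k'$, $0\leq p<T$ and
$n\in[T]$. Its complement has probability at most $2K^2T^2e^{-2L}\leq1/T$.

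Now let $k'\in\cS(I)$. If a round $r\in I$ pulls $k$ at time $t$ and $k'$ at time $t'$, then
\[
\tilde X_r(k')-\tilde X_r(k)=\{\Delta_k(t)-\Delta_{k'}(t')\}+\{\mu^*(t')-\mu^*(t)\}+Z,
\]
where $Z$ is the difference of the noises. The $n$ rounds of $I$ that contain $k$ are
consecutive among the rounds containing both arms. On $\xi$, the average of $Z$ over them is
thus at most $\sqrt{2L/n}$ in absolute value; it is zero if $k'=k$. The second bracket is at
most $B^*$ in absolute value, by Assumption~\ref{as:mean}. By \eqref{eq:delta}, the average
in \eqref{eq:estimator} then lies between $\delta_k-2\delta_{k'}-3\eps(n)$ and
$2\delta_k-\delta_{k'}+3\eps(n)$. Maximizing over $k'\in\cS(I)$ gives \eqref{eq:C}.
\end{proof}

\subsection{No false alarm}\label{app:alarms}

\begin{proposition}\label{prop:alarms}
On $\xi$, there are at most $M-1$ alarms.
\end{proposition}

\begin{proof}
Suppose that the episode so far lies in one segment, and take $a$ with $\delta_a=0$. By
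\eqref{eq:C}, arm $a$ has never passed the eviction threshold, so $g=0$ on every window of
the episode. Take $k,I,J$ as in \eqref{eq:test} and put $\eta=\eps(T_k(I)\land T_k(J))$. By
\eqref{eq:C}, both estimates lie in $[\delta_k-3\eta,\,2\delta_k+3\eta]$, whence
\[
|\hD_k(I)-\hD_k(J)|\leq2\delta_k+6\eta\leq2\hD_k(I)+12\eta.
\]
So there is no alarm. Each episode that ends in an alarm must therefore contain one of the
times $\bar\tau_2,\dots,\bar\tau_M$, and the episodes are disjoint.
\end{proof}

\subsection{Summing the regret}\label{app:regret}

\begin{proposition}\label{prop:window}
On $\xi$, let $I$ be a window of duration $\ell$ that lies in one segment and contains no
alarm. The regret incurred during $I$ is $\lesssim LH+\ell(K/H+B^*)$.
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:silent} at the end of the last round of $I$. Write $g=g(I)$
and $n_k=T_k(I)$, so that $\sum_kn_k=\ell$.

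\medskip\noindent\textbf{Step 1.} Sum over the arms with $n_k\geq1$. By \eqref{eq:delta},
the lower bound in \eqref{eq:C}, and \eqref{eq:B}, the regret during $I$ is at most
\[
\sum_kn_k\{2\delta_k+2\eps(n_k)\}
\leq\sum_kn_k\{2\hD_k(I)+4g+8\eps(n_k)\}
\lesssim g\ell+K\ell/H+\sum_kn_k\eps(n_k).
\]
By the Cauchy--Schwarz inequality, the last sum is at most
$\sqrt{2LK\ell}+\ell B^*\leq LH+K\ell/H+\ell B^*$.

\medskip\noindent\textbf{Step 2.} It remains to bound $g\ell$, and we may assume that
$g>K/H+88B^*$. Take $a$ with $\delta_a=0$ and put $x=g+D_a\leq2$. If $n_a\geq1$, then
\eqref{eq:A} and the upper bound in \eqref{eq:C} give
\[
x\leq D_a+6g\leq44\eps(n_a)\leq44\sqrt{2L/n_a}+x/2.
\]
Hence $n_a+1\lesssim L/x^2$. Since $x\leq2$ and $L\geq1$, this holds for $n_a=0$ as well.

Arm $a$ is pulled in the first round of the episode. Rounds last at most $K$ steps, and
$D_a$ does not decrease within an episode. After each pull, $a$ therefore waits at most
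$D_aH$ steps to become due, at most $K$ more for a round to begin, and at most $K$ more for
its turn. Its $n_a$ pulls thus cut $I$ into at most $n_a+1$ pieces, each of duration at most
$D_aH+2K\leq3xH$. We conclude that
\[
g\ell\leq x\cdot(n_a+1)\cdot3xH\lesssim LH.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $K>T$, then $MH\log T+KT/H\geq2\sqrt{KT\log2}\geq T$ and \eqref{eq:general} is trivial.
So assume $K\leq T$, which gives $L\leq5\log T$.

Mark the last round, each round with an alarm, and each round containing one of
$\bar\tau_2,\dots,\bar\tau_M$. On $\xi$, Proposition~\ref{prop:alarms} shows that fewer than
$2M$ rounds are marked. Their total regret is at most
$(2KM)\land T\leq\sqrt{2KMT}\leq MH+KT/H$. The unmarked rounds form fewer than $2M$ maximal
runs, of total duration at most $T$, and Proposition~\ref{prop:window} applies to each run.
Therefore
\[
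R_T\lesssim MLH+KT/H+TB^*\qquad\text{on }\xi.
\]
The complement of $\xi$ adds at most $1\leq MH+KT/H$ to the expectation. This proves
\eqref{eq:general}, and $H=\sqrt{TK/M}$ gives the first bound of the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $H=\sqrt T$. Put $w(n)=\sqrt{2L/n}$, $j=\lceil9L\rceil\leq10L$ and $\gamma=T^{-1/4}$.
Arm~1 always pays $1/2$. Arm~2 pays $0$ up to time $2j$ and $1/2+\gamma$ afterwards. We show
by induction on the rounds that, for large $T$, arm~1 is never evicted and there is no
alarm. Suppose that this holds before the current round, so that arm~1 is pulled in every
round up to and including it.

As long as arm~2 is unevicted during the first $j$ rounds, its estimate is $1/2$. Since
$\alpha(j)\leq\sqrt2/3+2/T<1/2$, it is evicted no later than round $j$, with $D_2=1/2$. Its
later pulls are at least $\sqrt T/2$ steps apart, so it has been pulled at most
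$j+2\sqrt T\leq3\sqrt T$ times. For $T$ large enough that $L\geq54$, we also have
\[
\gamma\leq w(n)/6\qquad\text{for all }1\leq n\leq3\sqrt T.
\]

Let $I$ be any window. We have $\hD_1(I)=0$ unless $2\in\cS(I)$, and in that case
$T_1(I)=T_2(I)\leq3\sqrt T$ and $0\leq\hD_1(I)\leq\gamma$. Either way
$0\leq\hD_1(I)\leq w(T_1(I))/6$, so arm~1 is not evicted. Next, the difference
$\tilde X_r(1)-\tilde X_r(2)$ equals $1/2$ in at most $j$ of the rounds containing arm~2,
and $-\gamma$ in the others. With $n=T_2(I)\geq1$, this gives
\[
-\tfrac16w(n)\leq\hD_2(I)\leq\tfrac12\min(1,j/n)\leq\tfrac12\sqrt{j/n}\leq\tfrac76w(n).
\]
For either arm $k$ and any $I,J$ as in \eqref{eq:test}, both estimates therefore lie in
$[-w/6,\,7w/6]$, where $w=w(T_k(I)\land T_k(J))$. Hence
\[
|\hD_k(I)-\hD_k(J)|-2\hD_k(I)\leq\tfrac86w+\tfrac26w<2w,
\]
and there is no alarm. This completes the induction.

Arm~1 is thus pulled at least $T-2j-3\sqrt T\geq T/2$ times after the change point, and each
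of these pulls costs $\gamma$. Therefore $R_T\geq T^{3/4}/2$. \qed

\end{document}
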